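\documentclass[10pt,twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newcommand{\SW}{\mathrm{SW}}
\newcommand{\ME}{\mathrm{ME}}
\newcommand{\DE}{\mathrm{DE}}
\newcommand{\PoCS}{\mathrm{PoCS}}
\newcommand{\PoCP}{\mathrm{PoCP}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bp}{\mathbf{p}}

\begin{document}

\title{Monopoly Versus Duopoly in a Linear Wireless Market with Weak Interference: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two wireless access points that share a band may be priced by one provider or by two rivals. For linear demand, linear congestion and weak symmetric interference, Zhang and Zhang proved that the ratio of monopoly to duopoly welfare has infimum $3/4$, that the corresponding ratio of profits has infimum $1$, and that neither ratio is bounded above. We give a short, self-contained proof of this theorem, including the existence and uniqueness of the equilibria being compared. One identity bounds total profit by a parabola in the total flow. It determines the monopoly outcome and shows that monopoly welfare exceeds $3/4$ of the welfare at any prices, so the values of the duopoly prices matter only for the limits. The same proof gives both lower bounds for unequal cross gains, provided that each is at most $1$ and their sum is below $2$.
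\end{abstract}

\section{\textsc{Introduction}}

In a commercial access network, prices decide how many users connect and where they go. Service providers (SPs) choose the prices of their access points (APs), and users weigh each price against the congestion they would meet. When APs share spectrum, a user of one AP also slows down the others. A single owner takes this cost into account and rival owners do not, so competition need not improve welfare.

For links that do not interfere, price competition was compared with the social optimum by Acemoglu and Ozdaglar \cite{AO} and by Hayrapetyan, Tardos and Wexler \cite{HTW}. Perakis and Sun \cite{PS} made such a comparison for quantity competition, allowing congestion to spill over between providers. The model and the theorem considered here are due to Zhang and Zhang \cite{ZZ}. For two APs with linear demand, linear congestion and weak symmetric interference, they showed that the monopoly-to-duopoly ratios of welfare (PoCS) and of profit (PoCP) have tight lower bounds $3/4$ and $1$ and no upper bounds \cite[Thms.~6 and~7]{ZZ}. Their proof is the only one we know. It obtains a unique user equilibrium from Ger\v{s}gorin's theorem and the P-matrix criterion for linear complementarity problems. It then classifies the user equilibria by regions of the interference plane, uses this classification to solve the monopoly problem in matrix form, and solves the duopoly. Finally it writes PoCS as a rational function of two parameters, for which the inequality is left to the reader.

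Our proof works with flows instead of prices. At a user equilibrium the prices can be eliminated from the total profit, leaving a parabola in the total flow minus a square. The monopoly outcome is read off from this expression, and so is a ceiling on the welfare at \emph{any} prices. Dividing one by the other gives $\PoCS\ge(1+\beta)(1-\beta)$ for a number $\beta\in(0,1/2)$. Thus we need no matrix theory, no classification into regions and no two-parameter inequality. Symmetry is used only in computing the limits.

The ingredients are classical. It is a textbook fact that a monopolist with linear demand and constant marginal cost realizes $3/4$ of the optimal welfare; see Amir \emph{et al.} \cite{AJPT} for the deadweight loss with several products. Our bound is that computation with congestion acting as a quadratic cost. The duopoly best-response equations are those of \cite{ZZ}, and have the form familiar from Singh and Vives \cite{SV}. A fixed-point form of the user equilibrium and a variant of our expression for the congestion cost also occur in \cite{ZZ}, where the latter serves to show that a monopolist uses both APs.

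Section~\ref{s:model} fixes the model. Section~\ref{s:we} treats the users and Section~\ref{s:oli} the providers. Section~\ref{s:comp} proves the main result, Theorems~\ref{t:pocs} and~\ref{t:pocp}. Section~\ref{s:num} gives sample values, and Section~\ref{s:conc} closes the paper.

\section{\textsc{System Model}}\label{s:model}

There are two APs, and we write $\{i,j\}=\{1,2\}$. $\mathrm{AP}_i$ charges $p_i\ge0$ and carries flow $x_i\ge0$. The total flow is $X=x_1+x_2$. The congestion at $\mathrm{AP}_i$ and the inverse demand are
\[
l_i(\bx)=x_i+g_ix_j,\qquad u(X)=w-sX,
\]
where $w,s>0$ and $g_1,g_2\ge0$. (The cross gains $g_1,g_2$ are called $a_2,b_1$ in \cite{ZZ}.) We assume throughout that interference is \emph{weak}, meaning
\[
a\triangleq(g_1+g_2)/2<1.
\]
It is \emph{symmetric} if $g_1=g_2=a$.

\begin{defn}[Wardrop Equilibrium]
A flow $\bx\ge\mathbf0$ is a Wardrop equilibrium (WE) for $\bp$ if, for each $i$,
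\begin{equation}\label{e:we}
p_i+l_i(\bx)\ge u(X),\quad\text{with equality if }x_i>0.
\end{equation}
\end{defn}

Lemma~\ref{l:we} shows that the WE exists and is unique, and all payoffs are evaluated there. The total profit is $\Pi=p_1x_1+p_2x_2$. Social welfare is profit plus consumers' surplus:
\begin{equation}\label{e:sw}
\SW=\Pi+\int_0^X\!\big(u(t)-u(X)\big)\,dt=\Pi+\frac s2X^2.
\end{equation}

\begin{defn}[Price Equilibria]
A price vector is a monopoly equilibrium (ME) if it maximizes $\Pi$. It is a duopoly equilibrium (DE) if each $p_i$ maximizes $p_ix_i$, the profit of $\mathrm{SP}_i$, with $p_j$ held fixed.
\end{defn}

\section{\textsc{Wardrop Equilibrium for Users}}\label{s:we}

Put $\rho_i=(s+g_i)/(s+1)>0$ and $v_i=(w-p_i)/(s+1)$. Weak interference gives $\rho_1+\rho_2<2$, hence $\rho_1\rho_2<1$. With $[t]^+=\max\{t,0\}$, condition (\ref{e:we}) reads
\begin{equation}\label{e:fix}
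x_i=[v_i-\rho_ix_j]^+,\qquad i=1,2.
\end{equation}
Without the positive parts this is a linear system, whose solution is
\[
y_i=\frac{(1-\rho_i)w+\rho_ip_j-p_i}{K},\quad K=(s+1)(1-\rho_1\rho_2).
\]

\begin{lem}[User Response]\label{l:we}
Under weak interference, every price vector has exactly one WE $\bx$. It satisfies $x_i\le[y_i]^+$, and $\bx=\by$ whenever either vector has both entries positive.
\end{lem}

\begin{IEEEproof}
Eliminating $x_2$ from (\ref{e:fix}) leaves $x_1=f(x_1)$, where $f:[0,\infty)\to[0,\infty)$ is $\rho_1\rho_2$-Lipschitz. This contraction has exactly one fixed point. If $x_i>0$, then
\[
x_i=v_i-\rho_ix_j\le v_i-\rho_i(v_j-\rho_jx_i),
\]
which rearranges to $x_i\le y_i$. Finally, a positive vector solves (\ref{e:fix}) if and only if it solves the linear system.
\end{IEEEproof}

\section{\textsc{Oligopoly Analysis}}\label{s:oli}

\subsection{Monopoly Case}

Let $c=s+(1+a)/2$. Multiplying (\ref{e:we}) by $x_i$ gives an equality for each $i$. Adding the two yields, at any prices, the identity on which the paper rests:
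\begin{align}
\Pi&=Xu(X)-(x_1^2+x_2^2+2ax_1x_2)\nonumber\\
&=wX-cX^2-\frac{1-a}{2}(x_1-x_2)^2.\label{e:key}
\end{align}

\begin{thm}[Monopoly Equilibrium]\label{t:me}
Under weak interference there is exactly one ME. It has
\[
X^{\ME}=\frac{w}{2c},\quad \Pi^{\ME}=\frac{w^2}{4c},\quad
p_i^{\ME}=\frac{(2s+1+g_j)w}{4c}.
\]
\end{thm}

\begin{IEEEproof}
The right side of (\ref{e:key}) is at most $w^2/(4c)$, with equality exactly when $x_1=x_2=w/(4c)$. By (\ref{e:we}), this flow is the WE exactly when $p_i=u(X)-l_i(\bx)$ for both $i$. These are the stated prices, and they are positive.
\end{IEEEproof}

In the symmetric case both prices equal $w/2$, so requiring the monopolist to charge a single price changes nothing.

\subsection{Duopoly Case}

\begin{thm}[Duopoly Equilibrium]\label{t:de}
If interference is weak and $g_1,g_2\le1$, there is exactly one DE. Both SPs earn a positive profit there, and its prices are
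\begin{equation}\label{e:de}
p_i^*=\frac{2-\rho_i-\rho_1\rho_2}{4-\rho_1\rho_2}\,w.
\end{equation}
\end{thm}

\begin{IEEEproof}
The conditions $\partial(p_iy_i)/\partial p_i=0$ are
\begin{equation}\label{e:foc}
2p_i=(1-\rho_i)w+\rho_ip_j,\qquad i=1,2.
\end{equation}
Their only solution is $\bp^*$, which is positive because $\rho_i\le1$ and $\rho_1\rho_2<1$.

\emph{Existence.} Against $p_j^*$ we have $y_i=(2p_i^*-p_i)/K$. By Lemma~\ref{l:we}, $\mathrm{SP}_i$ earns $(p_i^*)^2/K$ at $\bp^*$, and any deviation earns at most $p_i[2p_i^*-p_i]^+/K\le(p_i^*)^2/K$.

\emph{Uniqueness.} By (\ref{e:fix}), $x_i=0$ forces $p_i\ge w-\rho_i[w-p_j]^+$. So a small positive price earns $\mathrm{SP}_i$ a positive profit whenever $\rho_i<1$ or $p_j>0$. Some SP has $\rho_i<1$. At a DE its profit, and thus its price, is positive, and then so is its rival's profit. Hence all prices and flows at a DE are positive. By Lemma~\ref{l:we} and the continuity of $\by$, we have $\bx=\by$ at and near these prices, so (\ref{e:foc}) holds.
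\end{IEEEproof}

In the symmetric case both SPs charge $\theta w$, where by (\ref{e:de})
\[
\theta=\frac{1-\rho_1}{2-\rho_1}=\frac{1-a}{s+2-a}.
\]
The two flows are equal and positive, so (\ref{e:we}) reads $\theta w=w-cX$. Therefore
\begin{equation}\label{e:sym}
X^{\DE}=(1-\theta)\frac wc,\qquad
\Pi^{\DE}=\theta(1-\theta)\frac{w^2}{c}.
\end{equation}

\section{\textsc{Comparison of Monopoly and Duopoly}}\label{s:comp}

The prices of competition on social welfare and on profits are defined in \cite{ZZ} by
\[
\PoCS=\frac{\SW^{\ME}}{\SW^{\DE}},\qquad
\PoCP=\frac{\Pi^{\ME}}{\Pi^{\DE}}.
\]
By Theorems~\ref{t:me} and~\ref{t:de}, they are well defined when interference is weak and $g_1,g_2\le1$. This includes the whole symmetric range $0\le a<1$.

\subsection{Price of Competition on Social Welfare}

Let $\beta=s/(2c)=s/(2s+1+a)$, so that $0<\beta<1/2$.

\begin{thm}[Bound on PoCS]\label{t:pocs}
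In the linear model with weak interference and $g_1,g_2\le1$,
\[
\PoCS\ge1-\beta^2>\frac34.
\]
For symmetric interference, $\PoCS\to3/4$ as $s\to\infty$, and $\PoCS\to\infty$ as $(s,a)\to(0,1)$.
\end{thm}

\begin{IEEEproof}
By (\ref{e:sw}), $\SW=\Pi+\beta cX^2$. So (\ref{e:key}) gives, at any prices,
\begin{equation}\label{e:ceil}
\SW\le wX-(1-\beta)cX^2\le\frac1{1-\beta}\cdot\frac{w^2}{4c},
\end{equation}
while Theorem~\ref{t:me} gives
\begin{equation}\label{e:swme}
\SW^{\ME}=(1+\beta)\,\frac{w^2}{4c}.
\end{equation}
Dividing proves the bound. In the symmetric case, (\ref{e:sym}) gives
\begin{equation}\label{e:pocs}
\PoCS=\frac{1+\beta}{4\theta(1-\theta)+4\beta(1-\theta)^2}.
\end{equation}
The limits follow because $(\theta,\beta)\to(0,1/2)$ as $s\to\infty$, and $(\theta,\beta)\to(0,0)$ as $(s,a)\to(0,1)$.
\end{IEEEproof}

\subsection{Price of Competition on Profits}

\begin{thm}[Bound on PoCP]\label{t:pocp}
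In the linear model with weak interference and $g_1,g_2\le1$, we have $\PoCP\ge1$. For symmetric interference, $\PoCP\to1$ as $(s,a)\to(0,0)$, and $\PoCP\to\infty$ as $s\to\infty$ or $a\to1$.
\end{thm}

\begin{IEEEproof}
The monopolist may charge the duopoly prices, so $\PoCP\ge1$. In the symmetric case, (\ref{e:sym}) gives
\begin{equation}\label{e:pocp}
\PoCP=\frac1{4\theta(1-\theta)}.
\end{equation}
Here $\theta\to1/2$ in the first limit and $\theta\to0$ in the other two.
\end{IEEEproof}

This completes the proof of the theorem of Zhang and Zhang. The following extension is not needed for it.

\begin{rem}[More APs]
Take $N$ APs with the same demand and with $l_i(\bx)=\sum_jg_{ji}x_j$, where $g_{ji}\ge0$ and $g_{ii}=1$. Assume that every price vector has exactly one WE. Then an ME exists, and the welfare at any ME exceeds $3/4$ of the welfare at any prices.

Indeed, let $\bz$ minimize $\sum_iz_il_i(\bz)$ over probability vectors, let $k>0$ be the minimum, and put $c=s+k$. At a WE the profit equals
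\[
F(\bx)=Xu(X)-\sum_ix_il_i(\bx)\le wX-cX^2.
\]
Over all flows, $F$ attains its maximum $w^2/(4c)$ at $\bx=w\bz/(2c)$. At this flow, if $x_i>0$ then $\partial F/\partial x_i=0$, that is, $u(X)-l_i(\bx)=sX+\sum_jg_{ij}x_j>0$. Thus it is the WE for the prices $[u(X)-l_i(\bx)]^+$. So an ME exists, and every ME has $\Pi=w^2/(4c)$ and hence $X=w/(2c)$. Now (\ref{e:ceil}) and (\ref{e:swme}) apply with $\beta=s/(2c)<1/2$.
\end{rem}

\section{\textsc{Numerical Illustrations}}\label{s:num}

The table evaluates (\ref{e:pocs}) and (\ref{e:pocp}) in four symmetric markets. None of the entries depends on $w$.
\[
\begin{array}{cc|ccc}
s&a&1-\beta^2&\PoCS&\PoCP\\\hline
0.1&0&0.993&0.995&1.002\\
1&0&0.889&0.900&1.125\\
10&0&0.773&0.774&3.273\\
0.1&0.9&0.998&2.250&3.273
\end{array}
\]
In the first three rows the duopoly nearly reaches the ceiling (\ref{e:ceil}), so PoCS is close to $1-\beta^2$. In the last row the monopoly nearly reaches it, while the low duopoly prices admit too much traffic.

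\section{\textsc{Conclusion}}\label{s:conc}

In the linear two-AP market with weak interference, monopoly yields $1+\beta$ times the monopoly profit in welfare, and no prices yield more than $1/(1-\beta)$ times that profit. Since $\beta<1/2$, this accounts for the constant $3/4$ without reference to how rivals behave. The symmetric duopoly supplies the limits, which show that the bounds on PoCS and PoCP are tight and that neither ratio has an upper bound.

\end{document}
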